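# Four Minimax Regimes for Regression with Errors in Variables as the Response Noise Vanishes

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a regression function of Hölder smoothness $s$ when the covariate is contaminated by an error with a known ordinary smooth law of order $d>3/2$. The response noise is normal with known standard deviation $\sigma\in[0,1]$. The design density is unknown, and is assumed only to be bounded above and below on an interval. For all $s>0$ and $1\le q\le\infty$, a minimum distance wavelet estimator attains the $L_q$ rate

$$(\sigma^2/n)^{\frac{s}{2s+2d+1}}+n^{-\frac{s}{2d+1}}+n^{-\frac{s}{2s+1}}+n^{-\frac{s+1/q}{2s+d^*}},$$

up to a logarithmic factor and uniformly in $\sigma$. The index $d^*$ is explicit and equals $d$ when $d$ is an integer. Under a condition satisfied by gamma and double exponential errors, this rate is minimax up to logarithms. Its last three terms come from oscillating functions, monotone functions and critical points. Under the same condition, estimators linear in the responses cannot improve on the classical $L_2$ rate $n^{-s/(2s+2d+1)}$, even when $\sigma=0$.

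## 1. Introduction

Suppose that a response $U$ depends on a covariate $X$, and that only a contaminated version $Y$ of $X$ is recorded. We wish to estimate the function $\mu$ from $n$ independent copies of

$$Y=X+W,\qquad U=\mu(X)+\sigma Z. \tag{1.1}$$

Here $X$, $W$ and $Z$ are independent, $X$ has an unknown density $f$, and $Z$ is standard normal. The number $\sigma$ and the law of $W$ are known, and the characteristic function of $W$ decays like $|t|^{-d}$.

The classical rate for this problem is $n^{-s/(2s+2d+1)}$, where $s$ measures smoothness. Fan and Truong (1993) established it for kernel estimators and proved its optimality when the response noise does not vanish. Koo and Lee (1998) used splines. Kim and Koo (1999), whose paper is our starting point, divided a wavelet deconvolution estimator of $\mu f$ by one of $f$. Later work includes the local polynomials of Delaigle, Fan and Carroll (2009) and the adaptive procedures of Comte and Taupin (2005) and Chichignoud, Hoang, Pham Ngoc and Rivoirard (2017).

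The classical rate combines the effects of two sources of noise, and does not say how much is lost to the measurement error itself. To separate them, one must find how the minimax risk depends on $\sigma$, down to $\sigma=0$. This is also the relevant question when an accurate instrument is read at an uncertain position. For exactly observed covariates it was answered by DeVore, Nowak, Parhi, Petrova and Siegel (2025), whose rate for univariate Hölder classes is $(\sigma^2/n)^{s/(2s+1)}+n^{-s}$. See also Bauer, Devroye, Kohler, Krzyżak and Walk (2017) for exact responses, and Durot and Mukherjee (2024) for vanishing noise in shuffled and unlinked monotone regression.

We answer the question for (1.1), up to logarithms, for Hölder classes, designs bounded above and below, and $d>3/2$. The lower bounds need a further condition on $W$, which gamma and double exponential errors satisfy. Three different obstacles remain at $\sigma=0$, and each is the decisive one for some values of $(s,d,q)$.

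For example, take double exponential errors and $s\ge2$. As $\sigma$ decreases, the $L_2$ rate improves from $n^{-s/(2s+5)}$ to $n^{-s/(2s+1)}$ and stops there. An error in the covariate alone then costs the same power of $n$ as an error in the response alone. For smoother errors, critical points of $\mu$ can force a slower rate.

With nonrandom tuning parameters, the kernel, wavelet projection and local polynomial estimators have the form

$$\tilde\mu(x)=\sum_{i=1}^n W_{n,i}(x;Y_1,\ldots,Y_n)\,U_i. \tag{1.2}$$

We show that such estimators miss the improvement, because the variance of $U$ given $Y$ does not vanish with $\sigma$. We keep the deconvolved wavelets of Kim and Koo, but multiply them by indicators $1\{U_i\in B\}$ in place of $U_i$. If $\sigma$ is small and $\mu$ is not too flat, a short interval $B$ confines $X$ locally to a few branches of $\mu^{-1}$. The problem then resembles a finite location mixture.

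Several ingredients have precedents. Moment matching and polynomials with double zeros are familiar tools for finite mixtures; see Heinrich and Kahn (2018) and Wu and Yang (2020). Simultaneous fitting at all scales follows Nemirovski (2000). Schennach and Hu (2013) and Gassiat, Le Corff and Lehéricy (2022) use the whole law of $(Y,U)$ for a different purpose, identification when the error law is unknown.

Section 2 fixes the function classes and the wavelets. The estimator and the theorems are in Section 3, and Section 4 contains the proofs.

## 2. Hölder classes and wavelets

We write $\hat\eta(t)=\int e^{-itx}\eta(dx)$ for the Fourier transform of a measure or function, $\Phi_W(t)=Ee^{itW}$, and $|E|$ for the Lebesgue measure of a set $E$. Let $I=[0,1]$, and let $\|\cdot\|_q$ be the norm of $L_q(I)$.

Positive constants $c,C$ may change from line to line. They may depend on $s,q,M$, the wavelets and the law of $W$, but never on $n$, $\sigma$ or the unknown functions. The relation $a\asymp b$ means $cb\le a\le Cb$.

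### 2.1. Wavelets

Let $\varphi,\psi$ be a compactly supported orthonormal scaling function and wavelet of class $C^R$, with $\psi$ orthogonal to polynomials of degree less than $R$. They exist for every integer $R$ (Daubechies, 1992). Put $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ for $j\ge0$, and $\psi_{-1,k}(x)=\varphi(x-k)$. Let $K_j$ be the set of $k$ for which the support of $\psi_{j,k}$ meets $I$.

We also fix a Gevrey cutoff $\chi$. It is supported in $[-1,1]$, equals one on $[-1/2,1/2]$, and satisfies $0\le\chi\le1$ and $|\chi^{(i)}|\le C^{i+1}(i!)^2$ for all $i$.

### 2.2. Hölder classes

For $s>0$, let $m$ be the largest integer strictly less than $s$, and put

$$[F]_s=\sup_{x\ne y}\frac{|F^{(m)}(x)-F^{(m)}(y)|}{|x-y|^{s-m}}.$$

The $C^s$ norm of $F$ is the largest of $[F]_s$ and $\sup|F^{(i)}|$, $0\le i\le m$. Let $H_s(M)$ be the ball of radius $M$ in $C^s(\mathbb R)$. For noninteger $s$, this space is the Besov space $B_{s\infty\infty}$.

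## 3. Nonlinear wavelet estimators

### 3.1. Notations

Fix $M>1$. Let $\Theta$ be the set of pairs $(\mu,f)$ in which $\mu\in H_s(M)$ and $f$ is a probability density on $I$ with $1/M\le f\le M$. Densities are extended by zero outside $I$. The risk of an estimator is

$$\mathcal R_q(\tilde\mu)=\sup_{(\mu,f)\in\Theta}\big(E\|\tilde\mu-\mu\|_q^2\big)^{1/2}.$$

We assume that

(A1). $|\Phi_W(t)|\asymp(1+|t|)^{-d}$ for some $d>3/2$;

(A2). $R>\max(s,d+1)$.

By (A1), $W$ has a bounded continuous density $f_W$. Define

$$d^*=d+\tfrac12-\operatorname{dist}\big(d+\tfrac12,\,2\mathbb Z\big).$$

The distances from $d+1/2$ and $d-1/2$ to $2\mathbb Z$ add up to one. Hence, with $k$ ranging over the positive integers,

$$d^*=\max_k\min(2k,\,2d+1-2k)=\min_k\max(2k,\,2d-1-2k). \tag{3.1}$$

### 3.2. Estimator of the joint distribution

Following Kim and Koo (1999), we deconvolve the basis:

$$\psi^*_{j,k}(y)=\frac1{2\pi}\int e^{ity}\frac{\hat\psi_{j,k}(t)}{\Phi_W(t)}\,dt.$$

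Then $E\psi^*_{j,k}(x+W)=\psi_{j,k}(x)$. By (A1), (A2) and Plancherel's identity,

$$\sup|\psi^*_{j,k}|\le C2^{j(d+1/2)},\qquad \int|\psi^*_{j,k}|^2\le C2^{2jd}. \tag{3.2}$$

For an interval $B$, the statistic

$$\hat\beta_{j,k}(B)=\frac1n\sum_{i=1}^n\psi^*_{j,k}(Y_i)\,1\{U_i\in B\}$$

is therefore unbiased for

$$\beta_{j,k}(B;\mu,f)=\int\psi_{j,k}(x)\,P\{\mu(x)+\sigma Z\in B\}\,f(x)\,dx.$$

### 3.3. Estimator of regression function

Let $\mathcal B$ consist of $\mathbb R$ and the intervals $[a,b)$ with endpoints in $n^{-2}\mathbb Z\cap[-n,n]$. Let $P_n$ be the empirical distribution of $U_1,\ldots,U_n$. Define

$$\lambda_j(B)=2^{jd}\Big\{\big(P_n(B)/n\big)^{1/2}+2^{j/2}/n\Big\},\qquad D_n(\nu,g)=\max\frac{|\hat\beta_{j,k}(B)-\beta_{j,k}(B;\nu,g)|}{\lambda_j(B)},$$

where the maximum is over $j\ge-1$ with $2^j\le n$, $k\in K_j$ and $B\in\mathcal B$. Our estimator is the first component of a pair $(\mu^\star,f^\star)\in\Theta$ satisfying

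$$D_n(\mu^\star,f^\star)\le\inf_\Theta D_n+1.$$

The criterion depends on $(\nu,g)$ through finitely many numbers, so the pair can be selected measurably from a fixed countable subset of $\Theta$. The estimator uses $s$, $M$ and $\sigma$, but not $q$. We make no claim about its computational cost.

### 3.4. Asymptotic properties

For the lower bounds, put

$$f_-(y)=\inf_{0\le x\le1/4}f_W(y-x),\qquad \|\eta\|_{-d}^2=\int|\hat\eta(t)|^2(1+|t|)^{-2d}\,dt.$$

With the convention $0/0=0$, we assume that

(A3). $\int(\eta*f_W)^2/f_-\le C\|\eta\|_{-d}^2$ for every finite signed measure $\eta$ on $[1/2,1]$.

**Remark 3.1.** Conditions (A1) and (A3) hold for gamma errors of shape $d>3/2$, and for double exponential errors, where $d=2$. To check (A3), let $\lambda$ be the rate parameter. Wherever $\eta*f_W\ne0$, we have $f_-(y)\ge ce^{-3\lambda|y|/2}$. For $a=\pm3\lambda/4$,

$$e^{ay}(\eta*f_W)(y)=\big((e^{ax}\eta)*(e^{ax}f_W)\big)(y),$$

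and the Fourier transform of $e^{ax}f_W$ is $O((1+|t|)^{-d})$. Multiplication by a smooth compactly supported function is bounded for $\|\cdot\|_{-d}$, so Plancherel's identity gives (A3).

The rate is

$$\varepsilon_n=(\sigma^2/n)^{\frac{s}{2s+2d+1}}+n^{-\frac{s}{2d+1}}+n^{-\frac{s}{2s+1}}+n^{-\frac{s+1/q}{2s+d^*}}. \tag{3.3}$$

In the following theorems $s>0$ and $1\le q\le\infty$. The inequalities hold for all $\sigma\in[0,1]$ and $n\ge n_0$, where $n_0$ does not depend on $\sigma$.

**Theorem 1.** Under (A1) and (A2),

$$\mathcal R_q(\mu^\star)\le C(\log n)^C\varepsilon_n.$$

**Theorem 2.** Under (A1) and (A3), every estimator satisfies

$$\mathcal R_q(\tilde\mu)\ge c\,\varepsilon_n,$$

except that $n$ is replaced by $n\log n$ in the last term of (3.3) when $d+1/2$ is an even integer.

**Theorem 3.** Under (A1) and (A3), every estimator of the form (1.2) satisfies

$$\mathcal R_2(\tilde\mu)\ge c\,n^{-s/(2s+2d+1)}.$$

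This remains true if the design is known to be uniform.

**Remark 3.2.** Here are some rates at $\sigma=0$, with logarithms omitted.

| Error | $s$ | Classical rate | Minimax in $L_2$ | Minimax in $L_\infty$ |
|---|---|---|---|---|
| Double exponential | 1 | $n^{-1/7}$ | $n^{-1/5}$ | $n^{-1/5}$ |
| Double exponential | 3 | $n^{-3/11}$ | $n^{-3/7}$ | $n^{-3/8}$ |
| Gamma, shape 3 | 3 | $n^{-3/13}$ | $n^{-7/18}$ | $n^{-1/3}$ |

The three $L_2$ entries come from the second, third and fourth terms of (3.3), respectively. In contrast with the case of fixed $\sigma>0$, the exponent over a Hölder ball can depend on the loss.

**Remark 3.3.** The first two terms of (3.3) are lower bounds even for a known uniform design. The constructions for the last two terms vary the design, and we do not claim those bounds when $f$ is known or constrained to be smooth. The cases $d\le3/2$ and unknown $\sigma$ are not treated.

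## 4. Proofs

Throughout, $n$ is large, $\ell=\log n$ and $\Lambda=\ell^9$. We write $a\lesssim b$ for $a\le C\ell^Cb$.

### 4.1. Consequences of a good fit

The density $f_W$ is bounded and $W$ is independent of $(X,U)$. By (3.2), each summand of $\hat\beta_{j,k}(B)$ therefore has second moment at most $C2^{2jd}P(U\in B)$. The criterion involves $O(n^7)$ triples $(j,k,B)$. By Bernstein's inequality, with probability at least $1-1/n$ all of them satisfy

$$|\hat\beta_{j,k}(B)-\beta_{j,k}(B;\mu,f)|\le C2^{jd}\big\{(\ell P(U\in B)/n)^{1/2}+2^{j/2}\ell/n\big\}$$

and $P(U\in B)\le2P_n(B)+C\ell/n$. On this event $D_n(\mu,f)\le C\ell$. Writing $(\nu,g)=(\mu^\star,f^\star)$, we get

$$|\beta_{j,k}(B;\mu,f)-\beta_{j,k}(B;\nu,g)|\le C\ell\lambda_j(B). \tag{4.1}$$

The complementary event contributes at most $4M^2/n\le4M^2\varepsilon_n^2$ to the squared risk. To prove Theorem 1, it remains to deduce from (4.1) that $\Delta=\mu-\nu$ satisfies $\|\Delta\|_q\lesssim\varepsilon_n$. This part of the argument is deterministic.

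Define a signed measure $\pi$ by

$$\int\Psi\,d\pi=\int\Psi(x,\mu(x))f(x)\,dx-\int\Psi(x,\nu(x))g(x)\,dx.$$

Write $G_\sigma(u)=EG(u+\sigma Z)$. Call $\phi$ an *$r$-bump* if it is supported in an interval of length $4r$ and $|\phi^{(i)}|\le r^{-i}$ for $0\le i\le R$.

**Lemma 1.** Let $\phi$ be an $r$-bump with $n^{-1/2}\le r\le1$, and let $B\subset[-n,n]$ be an interval.

(i) If $G\in C^1$ is supported in $B$, with $\int|G'|\le1$ and $|G'|\le n$, then

$$\Big|\int\phi(x)G_\sigma(u)\,d\pi\Big|\le C\ell\,r^{1/2-d}\Big(\frac{P_n(B)+n^{-1/2}}n\Big)^{1/2}. \tag{4.2}$$

(ii) Let $B=[u_0-v,u_0+v]$ with $v\ge\max(\ell^3\sigma,n^{-1/2})$. Let $G(u)=\chi((u-u_0)/v)F(u)$, where $F$ is holomorphic and bounded by one on $|u-u_0|<2v$. Then (4.2) holds with $G$ in place of $G_\sigma$.

(iii) If $F$ is supported in an interval of length $w\le1$, then

$$\Big|\int F(f-g)\Big|\le C\ell^2w[F]_s\,\varepsilon_n.$$

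*Proof.* (i) Replace $G$ by its value at the left endpoint on each grid cell contained in $B$, and by zero elsewhere. The uniform error is at most $1/n$. The resulting function is a combination of indicators of members of $\mathcal B$ contained in $B$, with coefficients of total absolute value at most one.

Next expand $\phi$ in wavelets. The vanishing moments give

$$\sum_k|\langle\phi,\psi_{j,k}\rangle|\le Cr2^{j/2}\min\{1,(2^jr)^{-R}\}.$$

The levels $2^j>n$ contribute at most $C(nr)^{-R}\le C/n$ in the uniform norm. Apply (4.1) to the other levels. Since $R>d+1$, the total is at most

$$C\ell\big\{r^{1/2-d}(P_n(B)/n)^{1/2}+r^{-d}/n\big\}.$$

This gives (4.2), because $1/(nr)\le n^{-1/2}$.

(ii) Cauchy's estimates give $|G^{(i)}|\le C^{i+1}(i!)^2v^{-i}$. With $N=\lceil\ell\rceil$, put

$$\tilde G=\sum_{i<N}\frac{(-\sigma^2/2)^i}{i!}\,G^{(2i)}.$$

This function is supported in $B$, and $|\tilde G'|\le Cv^{-1}\sum_i(C\ell^2\sigma/v)^{2i}\le C/v$. The $i$th derivative of $t\mapsto G_{\sqrt t}$ is $2^{-i}(G^{(2i)})_{\sqrt t}$. Taylor's formula at $t=\sigma^2$, evaluated at $t=0$, yields

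$$\sup|G-\tilde G_\sigma|\le\sigma^{2N}\sup|G^{(2N)}|\le C(C/\ell)^{2N}\le1/n.$$

Now apply (i) to $\tilde G/C$.

(iii) At every level, $\sum_k|\langle F,\psi_{j,k}\rangle|\le Cw2^{j(1/2-s)}[F]_s$. This follows from the vanishing moments when $2^jw\ge1$, and from $|F|\le Cw^s[F]_s$ otherwise.

The coefficients of $f-g$ are at most $C2^{-j/2}$ in absolute value. For $2^j\le n$ they are also at most $C\ell2^{jd}n^{-1/2}$, by (4.1) with $B=\mathbb R$. Splitting the sum at $2^j=n^{1/(2d+1)}$ gives the bound $C\ell^2w[F]_s(n^{-s/(2d+1)}+n^{-1/2})$. ∎

### 4.2. Essential points and flat points

For $x_0\in I$, put $\delta=|\Delta(x_0)|$ and $h=(\delta/2M)^{1/s}\le1$. Call $x_0$ *essential* if $\delta\ge\ell^3\varepsilon_n$ and

$$\|\Delta\|_{L_q(I\cap[x_0-t,x_0+t])}\le\ell^2\delta\,t^{1/q}\quad\text{for all }t\ge h. \tag{4.3}$$

The first condition implies that $h$ and $h^s$ are both at least $n^{-1/2}$.

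If $q<\infty$, every point that is not essential satisfies

$$|\Delta(x_0)|^q\le(\ell^3\varepsilon_n)^q+2\ell^{-2q}\sum_t\frac1t\int_{I\cap[x_0-t,x_0+t]}|\Delta|^q,$$

where $t$ runs over the powers of two in $[1/n,1]$. The integral of $|\Delta|^q$ over these points is thus at most $(\ell^3\varepsilon_n)^q+C\ell^{-1}\|\Delta\|_q^q$. If $q=\infty$, a maximizer of $|\Delta|$ is essential unless $\|\Delta\|_\infty<\ell^3\varepsilon_n$. In both cases, it suffices to bound the norm of $\Delta$ on the essential points.

Let $x_0$ be essential. On any interval of length $h$, the function $\Delta$ is within $C\delta$ of a polynomial of degree $m$. Equivalence of norms on polynomials and (4.3) give

$$|\Delta(x)|\le C\ell^2\delta\,(1+|x-x_0|/h)^{1/q},\qquad x\in I. \tag{4.4}$$

There is also a closed interval $Q\subset I\cap[x_0-h,x_0+h]$ of length $ch$ on which $\Delta$ has one sign and $|\Delta|\ge\delta/2$. Indeed, rescale to unit length a subinterval of $I$ of length $h$ containing $x_0$. There $\Delta$ has supremum norm $\delta'\ge\delta$ and Hölder seminorm at most $\delta$, hence $C^s$ norm at most $C\delta'$. Take $Q$ next to a maximizer of $|\Delta|$.

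Define

$$A_x(t)=\max_{1\le i\le m}|\nu^{(i)}(x)|\,t^i,\qquad A=A_{x_0},$$

with $A_x=0$ if $m=0$. An essential point is *flat* if $A(h)\le\Lambda(\sigma+h^s)$, and *steep* otherwise.

**Lemma 2.** At a flat point, $\delta\lesssim\varepsilon_n$.

*Proof.* Take an $h$-bump $\phi\ge0$ supported in $Q$, with $\int\phi\ge ch$. Let $T$ be the Taylor polynomial of $\nu$ at $x_0$ of degree $m$. Put $u_0=\nu(x_0)$ and $V=\ell\Lambda(\sigma+h^s)$, and consider

$$\Psi(x,u)=\phi(x)\,(u-T(x))\,\chi((u-u_0)/V).$$

Writing $u-T=(u-u_0)+(u_0-T)$ expresses $\Psi/(CV)$ as a sum of two products covered by Lemma 1(i). The expectations of $\Psi(X,U)$ under $(\mu,f)$ and $(\nu,g)$ therefore differ by at most $C\ell Vh^{1/2-d}n^{-1/2}$.

By flatness and (4.4), both $\mu$ and $\nu$ are within $V/4$ of $u_0$ on $Q$. The cutoff thus equals one unless $|Z|>\ell$, and removing it changes the expectations by $O(n^{-2})$. Hence

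$$\Big|\int\phi\Delta f+\int\phi(\nu-T)(f-g)\Big|\le C\ell Vh^{1/2-d}n^{-1/2}+Cn^{-2}.$$

The first integral has modulus at least $c\delta h\ge c/n$. The second is $O(\delta h/\ell)$ by Lemma 1(iii), since $[\phi(\nu-T)]_s\le C$. It follows that $h^{s+d+1/2}\lesssim(\sigma+h^s)n^{-1/2}$. So, up to logarithms, $h^s$ is bounded by the first term of (3.3) if $\sigma\ge h^s$, and by the second otherwise. ∎

### 4.3. Steep points

Let $x_0$ be steep, so that $m\ge1$. The function $A(t)/t^s$ is strictly decreasing and $A(1)\le M$. There is thus a unique $L\in(h,1)$ with $A(L)=\Lambda L^s$.

Put $J_t=[x_0-4t,x_0+4t]$. Let $\rho(x)\in[0,\infty]$ be the supremum of the $t\ge0$ for which $A_x(t)=|\nu'(x)|t$. It is the scale up to which the linear term of $\nu$ at $x$ dominates.

**Lemma 3.** Let $0<t\le L$.

(i) We have $A_x(t)\asymp A(t)$ for $x\in J_t$, and $A_x(t)\ge c\Lambda t^s$ for $x\in J_L$.

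(ii) If $x\in J_L$ and the index $i$ attains $A_x(32L)$, then $1/2\le\nu^{(i)}(y)/\nu^{(i)}(x)\le3/2$ for all $y\in J_L$. In particular, on $J_L$ the function $\nu$ takes each value at most $m$ times and has at most $m-1$ critical points.

(iii) If $t\ge1/n$, then $|\{x\in J_L:\rho(x)<t\}|\le C\ell t$.

*Proof.* (i) Taylor's formula gives $A_x(t)\le C(A_y(t)+t^s)$ whenever $|x-y|\le4t$. Since $A(t)\ge\Lambda t^s$, the first claim follows. For the second, use $A_x(t)\ge(t/L)^sA_x(L)$.

(ii) By Taylor's formula and (i),

$$|\nu^{(i)}(y)-\nu^{(i)}(x)|\le\sum_{i<j\le m}|\nu^{(j)}(x)|(8L)^{j-i}+CL^{s-i}\le\Big(\frac13+\frac C\Lambda\Big)|\nu^{(i)}(x)|.$$

The last assertion follows from Rolle's theorem.

(iii) If $\rho(x)<t$, then $A_x(t)$ is attained at some $i\ge2$. Fix $i$, and suppose that the set of such $x\in J_L$ is nonempty. At a point of this set, some $i'\ge i$ attains $A_x(32L)$. By (ii), $\nu^{(i)}$ has at most $m$ zeros in $J_L$. Therefore

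$$F=\log\big(|\nu^{(i-1)}|+n^{-s}\big)$$

has total variation at most $C\ell$ on $J_L$. On the set under consideration,

$$|\nu^{(i-1)}(x)|\le t|\nu^{(i)}(x)|,\qquad n^{-s}\le A_x(t)\le t|\nu^{(i)}(x)|.$$

Thus $|F'|\ge1/(2t)$ almost everywhere on it, and its measure is at most $C\ell t$. Sum over $i$. ∎

The next lemma is the main step. Its test function is sensitive to $\Delta$ near $x_0$, and vanishes almost to second order on the other branches of the graph of $\nu$. Put

$$b(x_0)=h+P_n\big(\nu([x_0-h,x_0+h])\big).$$

**Lemma 4.** Let $x_0$ be steep and $h\le r\le L$. Suppose that $m=1$ or that $A(r)\le A(h)(r/h)^{s-1/q}$. Then

$$\delta\le C\ell^5\,\frac{A(r)^2}{A(h)}\,r^{-d-1/2}\Big(\frac{b(x_0)}n\Big)^{1/2}.$$

*Proof.* Put $v=A(h)/\ell^4$, so that $v\ge\ell^5(\sigma+h^s)$.

*Step 1: choice of a response level.* Let

$$\mathcal N=\{x\in J_r:\ |\nu'(x)|\min(\rho(x),r)<\ell v\}.$$

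If $x\in J_r$ and $\rho(x)\ge r$, then $|\nu'(x)|r=A_x(r)\ge cA(h)>\ell v$. Thus $\rho<r$ on $\mathcal N$. Cover $\mathcal N$ by $\{\rho<1/n\}$ and the sets $\{t/2\le\rho<t\}$ with $t=r2^{-i}\ge1/n$. Lemma 3(iii) gives

$$|\nu(\mathcal N)|\le\int_{\mathcal N}|\nu'|\le\frac{C\ell}n+\sum_t\frac{2\ell v}t\,C\ell t\le C\ell^3v=\frac{CA(h)}\ell.$$

On the other hand, $|\nu(Q)|\ge cA(h)$, by Taylor's formula, equivalence of norms on polynomials and $A(h)\ge\Lambda h^s$. We can therefore choose $u_0\in\nu(Q)\setminus\nu(\mathcal N)$ at distance more than $2v$ from the values of $\nu$ at its critical points in $J_r$, at the endpoints of $J_r$, and at the endpoints of $Q$.

Let $c_1,\ldots,c_p$ be the solutions of $\nu=u_0$ in $J_r$, with $c_1\in Q$. Here $p\le m$. The set $\{x\in J_r:|\nu(x)-u_0|\le2v\}$ consists of $p$ intervals $E_j\ni c_j$, each mapped monotonically onto $[u_0-2v,u_0+2v]$. Moreover $E_1\subset Q$.

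We claim that

$$|\Delta(x)|\le C\ell^{-3}\big(v+|\nu(x)-u_0|\big),\qquad x\in I\cap J_r. \tag{4.5}$$

If $m=1$, Lemma 3(ii) gives $|\nu(x)-u_0|\ge A(h)|x-c_1|/(2h)$, and (4.5) follows from (4.4). Under the other hypothesis, $A(r)\ge\Lambda r^s$ gives $v\ge\ell^5h^s(r/h)^{1/q}$, and (4.4) again implies (4.5).

*Step 2: the branches.* Put $w_j=v/|\nu'(c_j)|$. Since $c_j\notin\mathcal N$, we have $\ell w_j\le\min(\rho(c_j),r)$. Hence

$$|\nu^{(i)}(c_j)|w_j^i\le v\ell^{1-i}\quad(1\le i\le m),\qquad v=A_{c_j}(w_j)\ge c\Lambda w_j^s.$$

Near the $j$th branch, use the coordinates

$$y=\nu'(c_j)(x-c_j)/v,\qquad z=(u-u_0)/v.$$

Let $T_j$ be the Taylor polynomial of $\nu$ at $c_j$ of degree $m$. Its rescaled version $\tau_j(y)=(T_j(x)-u_0)/v$ is the polynomial $y$ plus terms with coefficients $O(1/\ell)$. As a function of $y\in[-20,20]$, the remainder $\nu-T_j$ has $C^s$ norm at most $Cw_j^s\le Cv/\Lambda$.

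It follows that $E_j$ has endpoints $y=\pm2+o(1)$. Also, $\nu$ is strictly monotone for $|y|\le20$, so

$$|c_i-c_j|\ge20\max(w_i,w_j),\qquad i\ne j. \tag{4.6}$$

By Rouché's theorem, $\tau_j$ has a holomorphic inverse $\zeta_j(z)=z+O(1/\ell)$ on $|z|<10$, which is real for real $z$. Let $\xi_j(u)=c_j+v\zeta_j(z)/\nu'(c_j)$ be the corresponding inverse of $T_j$.

*Step 3: a polynomial weight.* In terms of divided differences,

$$\nu(x)-u_0=e_0(x)\prod_{j=1}^p(x-c_j),\qquad e_0(x)=\nu[c_1,\ldots,c_p,x].$$

By Lemma 3(i), $|e_0|\le CA(r)r^{-p}$ on $J_r$. The function $e_0$ need not be smooth. We show that there is nevertheless a polynomial $\Omega$ of degree at most $2m$ with

$$\Omega\asymp e_0^2\quad\text{on }J_r. \tag{4.7}$$

Let $i$ attain $A(32L)$. Lemma 3(ii) and Rolle's theorem give $p\le i$. For $0\le l<i-p$, let $x'_l$ minimize $|e_l|$ on $J_r$, and set $e_{l+1}(x)=e_l[x'_l,x]$. These are divided differences of $\nu$ of order at most $m$, so they are continuous. We have

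$$e_l(x)=e_l(x'_l)+(x-x'_l)e_{l+1}(x),\qquad |e_l(x'_l)|\le|e_l(x)|,$$

and consequently

$$e_l(x)^2\asymp e_l(x'_l)^2+(x-x'_l)^2e_{l+1}(x)^2.$$

The last function $e_{i-p}$ is a divided difference of order $i$. By Lemma 3(ii), its square is comparable to the constant $\nu^{(i)}(x_0)^2$. Substituting backwards proves (4.7).

*Step 4: the test function.* Define

$$\Psi(x,u)=\chi\Big(\frac{x-x_0}{2r}\Big)\chi\Big(\frac{u-u_0}v\Big)\frac{\Omega(x)}{\nu'(c_1)}\,(\xi_1(u)-x)\prod_{j=2}^p(x-\xi_j(u))^2.$$

Apart from the cutoffs, this is a polynomial of bounded degree in $(x-x_0)/r$, with coefficients holomorphic on $|u-u_0|<2v$. For $x\in J_r$ it is bounded by $CA(r)^2w_1/(rv)$, and hence so are its coefficients. Since $[u_0-v,u_0+v]\subset\nu(Q)$ and $n^{-1/2}\le h$, Lemma 1(ii) gives

$$\Big|\int\Psi\,d\pi\Big|\le C\ell\,w_1\frac{A(r)^2}v\,r^{-d-1/2}\Big(\frac{b(x_0)}n\Big)^{1/2}. \tag{4.8}$$

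We next describe $\Psi$ on $E_j$. By (4.7),

$$\Omega(x)\prod_{i\ne j}(x-c_i)^2\asymp\Big(\frac{\nu(x)-u_0}{x-c_j}\Big)^2\asymp\frac{v^2}{w_j^2},\qquad x\in E_j.$$

After division by $v^2/w_j^2$, the left side is thus a polynomial in $y$ with bounded coefficients. On the complex polydisc $|y|,|z|\le3$, the ratios

$$\frac{x-\xi_i(u)}{x-c_i},\qquad \frac{x-\xi_i(u)}{c_j-c_i}\quad(i\ne j),\qquad \frac{\zeta_j(z)-y}{z-\tau_j(y)}$$

are holomorphic and within $1/2$ of one. This follows from (4.6) and $y=\zeta_j(\tau_j(y))$. Consequently,

$$\Psi(x,u)=\begin{cases}(u-T_1(x))\,G_1(y,z),&x\in E_1,\\[1mm] \dfrac{w_1}{v|c_j-c_1|}\,(u-T_j(x))^2\,G_j(y,z),&x\in E_j,\ j\ge2.\end{cases} \tag{4.9}$$

Each $G_j$ vanishes for $|z|\ge1$, and is bounded by $C$ together with its derivatives up to order $R$. The cutoff in $x$ equals one on $E_1$. Thus $G_1\ge0$, and $G_1\ge c$ for $|z|\le1/2$.

*Step 5: evaluation.* By (4.5), only the intervals $E_j$ contribute to $\int\Psi\,d\pi$. Write this integral as $\sum_j(S_j+S_j')$, where

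$$S_j=\int_{E_j}\{\Psi(x,\mu(x))-\Psi(x,\nu(x))\}f\,dx,\qquad S_j'=\int_{E_j}\Psi(x,\nu(x))(f-g)\,dx.$$

On $E_1$, the difference in braces equals

$$\Delta(x)\big\{G_1\big(y,(\mu(x)-u_0)/v\big)+O(1/\Lambda)\big\}.$$

Here $\Delta$ has one sign and $\delta/2\le|\Delta|\le C\ell^2\delta$. For $|y|\le1/4$ we have $|\mu(x)-u_0|\le v/2$, by (4.5). Therefore $|S_1|\ge c\delta w_1$.

For $j\ge2$, put $t=|c_j-c_1|$. By (4.9) and (4.5),

$$|S_j|\le\frac{Cw_1}{vt}\int_{E_j\cap I}|\Delta|\,(|\Delta|+w_j^s)\le\frac{Cw_1}{\ell^3t}\int_{E_j\cap I}|\Delta|.$$

The last integral is at most $C\ell^2\delta t$. If $t\le h$, this follows from (4.4) and $|E_j|\le t$. If $t>h$, it follows from $E_j\subset[x_0-3t,x_0+3t]$, (4.3) and Hölder's inequality. Hence $|S_j|\le C\delta w_1/\ell$.

Finally, $\Psi(x,\nu(x))$ vanishes near the endpoints of each $E_j$. By (4.9) and the bound on $\nu-T_j$ in Step 2, its restriction to $E_j$, extended by zero, has Hölder seminorm at most $Cw_1/w_j$. Lemma 1(iii) gives $|S_j'|\le C\ell^2w_1\varepsilon_n\le C\delta w_1/\ell$ for all $j$.

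Altogether $|\int\Psi\,d\pi|\ge c\delta w_1$. Comparison with (4.8) proves the lemma. ∎

### 4.4. Proof of Theorem 1

By Lemma 2, only the steep points remain, and we may assume $s>1$. Put

$$\theta=\min\Big\{\frac s{2d+1},\ \frac s{2s+1},\ \frac{s+1/q}{2s+d^*}\Big\}.$$

Let $k_0$ attain the last minimum in (3.1), and set

$$k=\max\{1,\min(k_0,\lfloor s-1/q\rfloor)\},\qquad D=\max(2k,\,2d-1-2k)\ge2.$$

Then

$$\theta\le\frac{s+1/q}{2s+D}. \tag{4.10}$$

This is clear if $k=k_0$. Otherwise $2k<2k_0\le d^*\le D$, so $D=2d-1-2k$, and also $k>s-1/q-1$. The right side of (4.10) then exceeds

$$\frac{s+1/q}{2d+1+2/q}\ge\min\Big\{\frac s{2d+1},\frac12\Big\}\ge\theta.$$

*Choice of the window.* At a steep point $x_0$, put $\bar\rho=\min\{\max(\rho(x_0),h),L\}$. As a function of $\log t$, $\log A(t)$ is convex and piecewise linear with integer slopes. Its slope is one for $h<t<\bar\rho$. Choose $r\in[\bar\rho,L]$ so that the slope is at most $k$ on $(\bar\rho,r)$ and at least $k+1$ on $(r,L)$.

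Either $k\le s-1/q$ or $m=1$, so Lemma 4 applies. Moreover,

$$\frac{A(r)^2}{A(h)}r^{-d-1/2}\le\frac{\bar\rho}h\Big(\frac r{\bar\rho}\Big)^k\Lambda L^s\Big(\frac rL\Big)^{k+1}r^{-d-1/2}\le\frac\Lambda h\,L^{s+1/2-d}\Big(\frac L{\bar\rho}\Big)^{D/2-1}.$$

The second inequality holds because the middle expression is largest at $r=\bar\rho$ or at $r=L$. Since $\delta=2Mh^s$, we obtain

$$n\,h^{2s+2}L^{2d-2s-1}(\bar\rho/L)^{D-2}\lesssim b(x_0). \tag{4.11}$$

*Counting the steep points.* Divide the steep points into $O(\ell^3)$ classes, according to the dyadic ranges of $h$, $\bar\rho$ and $L$. Fix a nonempty class $\mathcal C$, and let $h,\bar\rho,L$ now denote the values at one of its points. The class is covered by $O(1/L)$ intervals $[x_0-L(x_0),x_0+L(x_0)]$ with $x_0\in\mathcal C$. We claim that

$$|\mathcal C|\le C\ell\,\bar\rho/L,\qquad \int_{\mathcal C}b(x)\,dx\le Ch/L. \tag{4.12}$$

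The first bound is trivial if $\bar\rho\ge L/16$. Otherwise $\rho(x)<4\bar\rho$ on $\mathcal C$, and we apply Lemma 3(iii) to each covering interval.

For the second bound, fix $u$. If $u\in\nu([x-h(x),x+h(x)])$, then $x$ is within $2h$ of a solution of $\nu=u$. By Lemma 3(ii), such points of $\mathcal C$ have measure at most $Ch$ in each covering interval. Integrating with respect to $P_n(du)$ gives the claim.

Put $\alpha=\min\{\max(|\mathcal C|,h/L),\ \bar\rho/L\}$. From (4.12) and $b\le2$,

$$h/L\le\alpha\le\bar\rho/L,\qquad |\mathcal C|\lesssim\alpha,\qquad \alpha\inf_{\mathcal C}b\le Ch/L.$$

Write $h=L\alpha\gamma$, so that $L,\alpha,\gamma\in(0,1]$. Since $D\ge2$, (4.11) yields

$$L^{2d+1}\gamma^{2s+1}\alpha^{2s+D}=h^{2s+1}L^{2d-2s}\alpha^{D-1}\lesssim1/n.$$

By the definition of $\theta$ and (4.10),

$$h^s\alpha^{1/q}=L^s\gamma^s\alpha^{s+1/q}\le\big(L^{2d+1}\gamma^{2s+1}\alpha^{2s+D}\big)^\theta\lesssim n^{-\theta}\le\varepsilon_n.$$

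Up to logarithms, the left side bounds $\|\Delta\|_{L_q(\mathcal C)}$ when $q<\infty$, and $\sup_{\mathcal C}|\Delta|$ when $q=\infty$. Summing over the classes completes the proof. ∎

### 4.5. Proof of Theorem 2

We use two standard bounds (Tsybakov, 2009, Theorems 2.2 and 2.12). Call two hypotheses *close* if the Kullback divergence for one observation is at most $C/n$.

- If two close hypotheses are at distance $a$ in $L_q$, the risk is at least $ca$.
- Suppose that each of $J$ bits determines $\mu$ on its own interval, that the intervals are disjoint, and that flipping a bit gives a close hypothesis at $L_1$ distance at least $a$. Assouad's lemma then bounds the risk below by $cJa$ in $L_1$, and hence in every $L_q$.

Let $\Pi_0,\Pi_1$ be laws of $(X,U)$. Suppose that, for some finite measure $\Gamma$,

$$\Pi_0([0,1/4]\times du)\ge c\,\Gamma(du),\qquad \Pi_1-\Pi_0=\eta_u(dx)\,\Gamma(du),$$

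with each $\eta_u$ supported in $[1/2,1]$. Under $\Pi_0$, the law of $(Y,U)$ is at least $cf_-(y)\,dy\,\Gamma(du)$. By (A3), the chi-square divergence for one observation satisfies

$$\mathcal D\le C\int\|\eta_u\|_{-d}^2\,\Gamma(du). \tag{4.13}$$

It bounds the Kullback divergence from above.

Also, if $N\ge1$ and $|\hat\eta(t)|\le a\min\{(h|t|)^N,h|t|\}$, then

$$\|\eta\|_{-d}^2\le Ca^2h^{\min(2N,\,2d-1)}, \tag{4.14}$$

with an extra factor $\log(1/h)$ if $2N=2d-1$. To see this, split the integral at $|t|=1/h$ and use $d>3/2$.

Below, $c_1$ is a constant small enough to keep the regression functions in $H_s(M)$. We fix a nonzero $\phi\in C_c^\infty(0,1/2)$ with $0\le\phi\le1$.

*Oscillating functions: the first two terms.* Let $f=1$ and $a=c_1h^s$, and fix an integer $N>d$. Define the Prouhet–Thue–Morse signs $\epsilon_i=\pm1$ by

$$\sum_{0\le i<2^N}\epsilon_iz^i=\prod_{0\le l<N}(1-z^{2^l}).$$

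Place $J\asymp1/h$ disjoint blocks in $[1/2,1]$, each made of $2^N$ consecutive cells $[x_i,x_i+h)$. According to the bit of the block, put the bump $a\phi((x-x_i)/h)$ in the cells with $\epsilon_i=1$ or in those with $\epsilon_i=-1$. On $[0,1/4]$ put $\mu(x)=a\phi(4x)$, and let $\mu=0$ elsewhere.

With $X_0$ uniform on $I$ and independent of $Z$, let $\Gamma$ be the law of $a\phi(X_0)+\sigma Z$. Write the difference between the laws of $(X_0,a\phi(X_0)+\sigma Z)$ and $(X_0,\sigma Z)$ as $\kappa_u(dx)\Gamma(du)$. Since $\Gamma$ is at least half the law of $\sigma Z$, we have $\|\kappa_u\|_{TV}\le3$. If $\sigma\ge a$, the Cauchy–Schwarz inequality and the chi-square formula for normal laws also give

$$\int\|\kappa_u\|_{TV}^2\,\Gamma(du)\le2(e^{a^2/\sigma^2}-1)\le4a^2/\sigma^2.$$

When one bit is flipped,

$$|\hat\eta_u(t)|=h\,|\hat\kappa_u(ht)|\prod_{l<N}\big|1-e^{-i2^lht}\big|\le Ch\|\kappa_u\|_{TV}\min\{(h|t|)^N,1\}.$$

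By (4.13) and (4.14), $\mathcal D\le Ch^{2d+1}\min(1,h^{2s}/\sigma^2)$. Neighbouring hypotheses are therefore close for

$$h=\max\big\{n^{-1/(2d+1)},\ (\sigma^2/n)^{1/(2s+2d+1)}\big\}.$$

Their $L_1$ distance is of order $h^{s+1}$, so the risk is at least $ch^s$.

For the other two terms it suffices to take $\sigma=0$, because the statistician can add normal noise to exact responses.

*Monotone functions: the third term.* We may assume $s>1$, since otherwise the second term is larger. Fix $\mu_\circ\in C_c^\infty(\mathbb R)$ equal to $4x$ on $[0,1/4]$ and to $x$ on $[1/2,1]$. For $J\asymp1/h$ disjoint cells $[x_i,x_i+h)\subset[1/2,1]$ and bits $\omega_i\in\{0,1\}$, let

$$\xi(x)=x+h^s\sum_i\omega_i\,\phi((x-x_i)/h).$$

For small $h$ this is a diffeomorphism preserving each cell, with $\xi'=1+O(h^{s-1})$. The $C^s$ norm of $\xi(x)-x$ is bounded, and hence so is that of $\xi^{-1}(x)-x$. Take $X=\xi(X_0)$ and $\mu=c_1\mu_\circ\circ\xi^{-1}$. The design density is $1+o(1)$, so these pairs belong to $\Theta$.

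Under every hypothesis $U=c_1\mu_\circ(X_0)$. Let $\Gamma$ be the uniform law on $[0,c_1]$. When a bit is flipped, $\eta_u$ vanishes unless $u/c_1$ lies in the corresponding cell. There it is a difference of two unit masses at distance at most $h^s$. Thus $|\hat\eta_u(t)|\le h^s|t|$, and $\mathcal D\le Ch^{2s+1}$ because $d>3/2$.

The $L_1$ distance between neighbours is $c_1h^{s+1}\int\phi$. Taking $h=n^{-1/(2s+1)}$ gives the third term.

*Critical points: the fourth term.* Let $k$ attain the first maximum in (3.1). If $k\ge s$, then $2s+d^*\le2d+1$, and the second term of (3.3) is at least the fourth. Assume therefore that $k<s$.

Let $T(y)=\prod_{j=1}^k(y-j)$ and $f_0=1$. Define

$$\mu_0(x)=c_1h^k(8x-1)\ \text{ on }[0,1/4],\qquad \mu_0(x)=c_1h^kT\Big(\frac{x-3/4}h\Big)\ \text{ on }[1/2,1].$$

Both polynomials have coefficients bounded by $Cc_1$. Joining them with fixed smooth cutoffs gives $\mu_0\in H_s(M)$.

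For a small fixed $z_0<1$ and $|z|\le z_0$, the equation $T(y)=z$ has $k$ simple roots $y_j(z)$ with disjoint ranges. Put $p_j(z)=|y_j'(z)|$. Consider the moment map

$$\mathcal M(p,y)=\Big(\sum_{j=1}^kp_jy_j^l\Big)_{l=0}^{2k-1}.$$

By Hermite interpolation, its derivative is invertible when the nodes are distinct and the weights positive. Let $e$ be the last coordinate vector. After decreasing $z_0$, the inverse function theorem defines, for small $a$,

$$(p^a(z),y^a(z))=\mathcal M^{-1}\big\{\mathcal M(p(z),y(z))+a\chi(2z/z_0)e\big\}.$$

These functions are smooth in $(a,z)$, and agree with $(p,y)$ near $z=\pm z_0$. Each $y_j^a$ is thus a diffeomorphism onto the range of $y_j$.

Let $T^a$ be the inverse of $y_j^a$ on that range, for each $j$, and let $T^a=T$ elsewhere. Then $T^a-T$ has fixed compact support and is $O(a)$ in $C^{m+1}$.

As $a\to0$, $(T^a-T)/a$ converges uniformly to a continuous function, whose value at $y_j(z)$ is $-T'(y_j(z))\,\partial_ay_j^a(z)|_{a=0}$. This function is not zero. Otherwise, at $z=0$, a change in the weights alone would preserve the moments of orders $0,\ldots,k-1$ and change the last moment. The invertibility of the Vandermonde matrix excludes this.

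Take $a=h^{s-k}$ and

$$\mu_1(x)=\mu_0(x)+c_1h^k(T^a-T)\Big(\frac{x-3/4}h\Big).$$

Then $\mu_1\in H_s(M)$ and $\|\mu_1-\mu_0\|_q\ge ch^{s+1/q}$. Define the second design by

$$f_1\big(3/4+hy_j^a(z)\big)=\frac{p_j^a(z)}{|(y_j^a)'(z)|}=1+O(a),$$

and by $f_1=1$ elsewhere on $I$. It integrates to one, since the moment of order zero is preserved.

Use $z=u/(c_1h^k)$ as the response, and let $\Gamma$ be Lebesgue measure on $[-z_0,z_0]$. Then

$$\eta_z=h\sum_{j=1}^k\big\{p_j^a(z)\,\delta_{3/4+hy_j^a(z)}-p_j(z)\,\delta_{3/4+hy_j(z)}\big\},$$

where $\delta_x$ is the unit mass at $x$. This measure annihilates polynomials of degree at most $2k-2$, and the $p_j$ and $y_j$ have moved by $O(a)$. Applying it to $e^{-itx}$, after subtracting a Taylor polynomial when $h|t|\le1$, gives

$$|\hat\eta_z(t)|\le Cah\min\{(h|t|)^{2k-1},h|t|\}.$$

By (4.13) and (4.14),

$$\mathcal D\le Ca^2h^{2+\min(4k-2,\,2d-1)}=Ch^{2s+d^*},$$

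with an extra factor $\log(1/h)$ only when $d+1/2=2k$. Take $h=n^{-1/(2s+d^*)}$, or $h=(n\log n)^{-1/(2s+d^*)}$ in the exceptional case. The two-point bound gives the fourth term. ∎

### 4.6. Proof of Theorem 3

Let $\psi$ satisfy (A2). Take $f=1$ and

$$\mu(x)=c_1\mu_\circ(x)+c_1h^s\sum_i\omega_i\,\psi((x-x_i)/h),$$

where $\omega_i\in\{0,1\}$ and the $J\asymp1/h$ wavelets have disjoint supports in $[1/2,1]$. The density $f_Y$ of $Y$ does not depend on the bits. For every $\sigma\ge0$,

$$f_Y(y)\operatorname{Var}(U\mid Y=y)\ge\min_t\int_0^{1/4}(4c_1x-t)^2f_W(y-x)\,dx\ge c_2f_-(y).$$

Given $Y_1,\ldots,Y_n$, the responses are independent. The squared $L_2$ risk of (1.2) therefore depends only on their conditional means and variances, and is nondecreasing in the variances. It is thus at least the risk of the same estimator in an auxiliary model in which $Y$ has density $f_Y$, and $U$ given $Y=y$ is normal with

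$$\text{mean }\ \frac{((\mu1_I)*f_W)(y)}{f_Y(y)}\qquad\text{and variance }\ \frac{c_2f_-(y)}{f_Y(y)}.$$

Flipping a bit changes $\mu$ by a function $\eta$ with $|\hat\eta(t)|\le Ch^{s+1}\min\{(h|t|)^R,1\}$. By (A3) and (4.14), the Kullback divergence for one observation in the auxiliary model is

$$\frac1{2c_2}\int\frac{(\eta*f_W)^2}{f_-}\le Ch^{2s+2d+1}.$$

Assouad's lemma with $h=n^{-1/(2s+2d+1)}$ bounds the risk below by $ch^s$. ∎

## References

[1] Bauer, B., Devroye, L., Kohler, M., Krzyżak, A. and Walk, H. (2017). Nonparametric estimation of a function from noiseless observations at random points. *Journal of Multivariate Analysis,* 160, 93-104.

[2] Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M. and Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electronic Journal of Statistics,* 11, 682-724.

[3] Comte, F. and Taupin, M.-L. (2005). Nonparametric estimation of the regression function in an errors-in-variables model. arXiv:math/0511111.

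[4] Daubechies, I. (1992). *Ten Lectures on Wavelets.* SIAM, Philadelphia.

[5] Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association,* 104, 348-359.

[6] DeVore, R., Nowak, R. D., Parhi, R., Petrova, G. and Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

[7] Durot, C. and Mukherjee, D. (2024). Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306.

[8] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *The Annals of Statistics,* 21, 1900-1925.

[9] Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *The Annals of Statistics,* 50, 303-323.

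[10] Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *The Annals of Statistics,* 46, 2844-2870.

[11] Kim, W.-C. and Koo, J.-Y. (1999). Wavelet estimation of regression functions with errors in variables. *The Korean Communications in Statistics,* 6, 849-859.

[12] Koo, J.-Y. and Lee, K.-W. (1998). B-spline estimation of regression functions with errors in variable. *Statistics and Probability Letters,* 40, 57-66.

[13] Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics,* Lecture Notes in Mathematics 1738. Springer, Berlin.

[14] Schennach, S. M. and Hu, Y. (2013). Nonparametric identification and semiparametric estimation of classical measurement error models without side information. *Journal of the American Statistical Association,* 108, 177-186.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

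[16] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics,* 48, 1981-2007.
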